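# Handover Complexity of Load-Aware Beam Selection via Prime Counting for Multiple Access mmWave Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contextual combinatorial beam management (CCBM) scheme of Li et al. balances load by multiplying the signal strength of a beam by $(K-k)/K$, where $k$ users are already connected to it. Each handover changes the rewards of other users and may trigger further handovers. We ask how long this can continue when the channel does not change at all. With $D$ candidate beams per user and $K$ fixed, the worst-case number of handovers per user is $D^{\pi(K)+1}$ up to logarithmic factors, where $\pi(K)$ is the number of primes up to $K$. For an arbitrary load discount, the exponent is one plus its multiplicative rank. With $D$ fixed, the worst case for CCBM lies between $K^{D-11-o(1)}$ and $K^{D+o(1)}$. Even if each moving user probes all its candidates and takes the best, at most $K^3$ users can make $2^{\Omega(K/\ln K)}$ handovers. A geometric discount never allows more than $KD^2$ handovers per user.

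## I. Introduction

In a dense millimeter-wave (mmWave) network, a user can be served by many beams of several access points. Choosing by signal strength alone overloads the good beams, so selection rules discount a beam according to its load. The discount couples the users. A departure makes one beam more attractive, an arrival makes another less so, and other users move in response. Each such handover costs signaling and airtime.

The CCBM framework of Li et al. [1] uses a linear discount with an integer penalty weight $K$. Its authors bound the regret of learning the signal strengths, and they tune $K$ by simulation to trade reward against maximum load. This leaves open what happens once the signal strengths are known: *how many handovers can the load penalty itself cause, and how does that number depend on $K$?*

The answer depends on the multiplicative structure of $1,\dots,K$. When a user makes a round trip through several beams, its signal strengths cancel, and its gain is a ratio of two products of integers up to $K$. Each additional prime lets such ratios come closer to one. We show that users can exchange these small gains and spend them on very long sequences of handovers. The contributions are as follows.

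- For every discount of multiplicative rank $\rho$, we prove that the worst-case number of handovers per user is $D^{\rho+1}$ up to logarithmic factors. For CCBM, $\rho=\pi(K)$, so the exponent rises exactly when $K$ reaches a prime.
- For fixed $D$, we determine the exponent of $K$ up to an absolute additive constant. This also covers equal time sharing, the standard model in network selection.
- We show that superpolynomially long sequences exist even when every handover goes to the mover's best beam.

## II. Related Works

Load-aware selection is a singleton congestion game with player-specific payoffs. If all users have the same payoff functions, Rosenthal's potential [2] shows that improving moves must stop. Ieong et al. [3] obtained a polynomial bound for this case by replacing delays with their ranks. For general player-specific payoffs, Milchtaich [4] showed that best responses can cycle, although a short path to equilibrium always exists. Ackermann and Röglin [5] analyzed such games on trees and circles.

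Our model lies between these two cases, since a payoff is a personal constant times a common function of the load. The closest results are those of Gairing, Monien and Tiemann [6] and Mavronicolas et al. [7], who proved that games of this kind have potentials. Their potentials depend on the personal constants, and the only general bound they give is the number of assignments, $D^M$ for $M$ users. In wireless networks, Aryafar et al. [8] studied convergence and hysteresis in network selection. Yun and Proutiere [9] bounded the time to approach the proportionally fair allocation, and Coucheney et al. [10] measured handovers per user by simulation. We know of no earlier work that determines worst-case exponents for exact convergence in this model.

Two of our tools have precedents. Replacing real weights by small ones that preserve finitely many comparisons is classical [11], and Kaznatcheev, Cohen and Jeavons [12] used it to bound local search. Chains in which each variable drives several changes of the next are a standard source of long local searches, and [12] gives one on a path. Those constructions choose their interaction weights freely. Here all beams share one prescribed discount, so the weights must be synthesized from it.

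## III. Preliminaries of the Load-Aware Selection Rule

There are $M$ users. User $m$ has at most $D$ candidate beams, with signal strength $r_{m,a}>0$ on beam $a$. In CCBM, users act one at a time. User $m$ probes a set $\mathcal S$ of at most $B$ candidates and connects to a beam attaining

$$\max_{a\in\mathcal S}\ \frac{K-k_a}{K}\,r_{m,a}. \tag{1}$$

A beam serves at most $K\ge2$ users. Two assumptions isolate the handovers caused by the penalty.

**Assumption 1 (Static channel).** Candidate sets and signal strengths are fixed, and probes are exact.

**Assumption 2 (Incumbent beam).** The count $k_a$ excludes the acting user. The user always probes its current beam and stays there in case of a tie.

Retaining the current beam follows the attention step of [1]. Some such convention is needed for a finite answer. For example, a lone user that counted itself would alternate forever between two equally strong beams.

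A beam with $k$ users has *level* $q=K+1-k$. A *discount* is a function with $0<w(1)<\dots<w(K)$, and user $m$ has payoff $w(q)r_{m,a}$ on a beam $a$ of level $q$. Rule (1) uses $w(q)=q/K$. Equal time sharing uses $w(q)=1/(K+1-q)$.

The *rank* $\rho$ of $w$ is the dimension over $\mathbb Q$ of the span of the numbers $\ln(w(q)/w(1))$. By unique factorization, both discounts above have rank $\pi(K)$.

## IV. Problem Formulation

Suppose user $m$ moves from $a$ to $a'$. The *exit level* $y$ is the level of $a$ just before the move, and the *entry level* $x$ is the level of $a'$ just after it. The move is a *handover* if

$$w(x)\,r_{m,a'}>w(y)\,r_{m,a}. \tag{2}$$

Let $H_w(D)$ be the supremum of the number of handovers divided by $M$, over all networks, initial assignments and sequences of handovers.

This is the worst case of the selection rule over probing sequences, for any budget $B\ge2$. Indeed, any given sequence of handovers occurs if the intended mover probes its current beam and its target, while the others probe only their current beams.

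**Table I. Notations and Definitions.**

| Symbol | Description |
|---|---|
| $K$ | Penalty weight and capacity of a beam |
| $D$ | Maximum number of candidate beams of a user |
| $w$, $\rho$ | Discount and its rank |
| $x$, $y$ | Entry and exit levels |
| $g_q$ | $\ln w(q+1)-\ln w(q)$, for $1\le q<K$ |
| $H_w(D)$ | Worst-case number of handovers per user |

Call $\varphi:\{1,\dots,K\}\to\mathbb R$ a *certificate* if, for all $\ell\le D$ and all levels $x_i,y_i$,

$$\prod_{i=1}^{\ell}w(x_i)>\prod_{i=1}^{\ell}w(y_i)\quad\Longrightarrow\quad\sum_{i=1}^{\ell}\bigl(\varphi(x_i)-\varphi(y_i)\bigr)\ge1. \tag{3}$$

All our upper bounds come from the following theorem.

**Theorem 1.** *If $\varphi$ is a certificate and $R=\max\varphi-\min\varphi$, then $H_w(D)\le D^2R+D$.*

*Proof.* Let $\Psi$ be the sum of $\varphi(q)+\dots+\varphi(K)$ over all occupied beams, where $q$ is the level of the beam. There are $M$ terms in all, so any two values of $\Psi$ differ by at most $MR$. A handover changes $\Psi$ by $\varphi(x)-\varphi(y)$.

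Split each user's walk into simple cycles and one simple path. Multiplying (2) around a cycle cancels the signal strengths. By (3), the cycle therefore contributes at least $1$ to the change of $\Psi$. The path contributes at least $-(D-1)R$. Hence there are at most $MR+M(D-1)R=MDR$ cycles. Every cycle and every path has at most $D$ moves. ∎

For lower bounds, we first prescribe the moves and then choose the signal strengths. The *move graph* of a user has an arc $a\to a'$ of weight $\ln w(x)-\ln w(y)$ for each of its moves.

**Lemma 1.** *If every directed cycle of a move graph has positive weight, then some signal strengths make all its moves handovers.*

*Proof.* Subtract from all weights an $\eta>0$ so small that no cycle becomes negative. Shortest-path distances from an added source satisfy $d(a')\le d(a)+\ln w(x)-\ln w(y)-\eta$ on every arc. Then $r_{m,a}=e^{-d(a)}$ satisfies (2). ∎

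In our constructions, a user always enters a given beam at the same level $x$ and leaves it at the same level $y$. We call $\ln w(x)-\ln w(y)$ its *income* on that beam. The weight of a cycle is the sum of its incomes. A *private* beam, visited by only one user, gives income zero. A *stationary* user has one candidate and never moves.

## V. The Handover Ladder

This section builds a network in which a large income is repeatedly divided into smaller ones.

**Exchange at a booth.** A *$q$-booth* is a beam with $K-1-q$ stationary users. Its level is $q+1$ with one visitor and $q$ with two. Suppose that $u$ enters, $v$ enters, $u$ leaves and $v$ leaves, in this order. Then $u$ has income $g_q$ and $v$ has income $-g_q$.

Let $\varepsilon$ be a sum of $\Lambda$ terms $\pm g_q$. A *corridor* for $\varepsilon$ is a row of $\Lambda$ booths, one for each term. Two users pass the booths one after another, resting on private beams before and after each booth. The sign of a term determines who enters first. One user receives total income $\varepsilon$, and the other pays it.

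**Choice of amounts.** We need amounts that grow geometrically. A counting argument supplies them.

**Lemma 2.** *Let $b\ge2$ be an integer and let $X\subset\mathbb R$ be finite with $|X|\ge2$. Let $n$ be the least integer with $(b+1)^n\ge|X|$. Then $X-X$ contains positive numbers $\varepsilon_1,\dots,\varepsilon_n$ with $\varepsilon_{i+1}>b\,\varepsilon_i$.*

*Proof.* Write $X=\{\xi_1<\xi_2<\cdots\}$ and put $\varepsilon_i=\min_j\bigl(\xi_{j+(b+1)^{i-1}}-\xi_j\bigr)$. This is defined for $i\le n$ because $(b+1)^{n-1}<|X|$. Each difference in the definition of $\varepsilon_{i+1}$ is a sum of $b+1$ differences that are each at least $\varepsilon_i$. ∎

**The ladder.** Take users $0,\dots,n$. For $1\le i\le n$, build $b$ corridors $C_{i,1},\dots,C_{i,b}$ in which user $i$ pays $\varepsilon_i$ to user $i-1$. No two corridors share a booth.

Each user has two distinguished private beams, its *home* and its *hub*, which coincide for user $0$. User $i<n$ can travel from home to hub through any one corridor $C_{i+1,j}$. User $i>0$ travels from hub to home through all of $C_{i,1},\dots,C_{i,b}$ in order. All intermediate private beams are distinct. These paths form the *route* of the user, and its candidates are the beams on its route.

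Initially user $n$ is at its hub and all others are at home. We execute Run($n$).

**Algorithm 1: Run($i$)**

1. If $i=0$, return.
2. For $j=1,\dots,b$, let users $i$ and $i-1$ pass $C_{i,j}$, and then call Run($i-1$).

**Lemma 3.** *Suppose every corridor has at most $\Lambda$ booths. Then every route has at most $4b\Lambda$ beams, and the corridors $C_{1,j}$ are passed $b^n$ times in total. For suitable signal strengths, every move is a handover.*

*Proof.* By induction, Run($i$) starts with user $i$ at its hub and users $0,\dots,i-1$ at home, and ends with all of them at home. The schedule is therefore feasible. A route meets at most $2b$ corridors, and Run($1$) is called $b^{n-1}$ times, which gives both counts.

The route of user $n$ has no cycle. A simple cycle of user $0$ has income $\varepsilon_1>0$. For $0<i<n$, a simple cycle uses one receiving corridor and all $b$ paying corridors, so its income is $\varepsilon_{i+1}-b\varepsilon_i>0$. Lemma 1 applies. ∎

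For example, CCBM with $K=3$ has $g_1=\ln2$ and $g_2=\ln(3/2)$. A user that receives $g_1-g_2=\ln(4/3)$ can pay $2g_2-g_1=\ln(9/8)$ twice and keep $\ln(256/243)>0$.

## VI. Theoretical Analysis

We first fix the discount and let the number of candidates grow.

**Theorem 2.** *For every discount $w$ of rank $\rho$, there are constants $c,C>0$ such that, for all large $D$,*

$$c\,\frac{D^{\rho+1}}{(\ln D)^{\rho+2}}\ \le\ H_w(D)\ \le\ C\,D^{\rho+1}.$$

*In particular, the exponent is $\pi(K)+1$ for CCBM and for time sharing.*

*Proof.* We begin with the upper bound. The numbers $\ln(w(q)/w(1))$ generate a free abelian group of rank $\rho$. Choose a basis $\theta=(\theta_1,\dots,\theta_\rho)$ and write $\ln(w(q)/w(1))=\langle e_q,\theta\rangle$ with $e_q\in\mathbb Z^\rho$. Put $E=\max_{q,q'}\|e_q-e_{q'}\|_1$. Consider the polyhedron of all $\theta'\in\mathbb R^\rho$ such that

$$\langle z,\theta'\rangle\ge1\quad\text{for all } z\in\mathbb Z^\rho \text{ with } \|z\|_1\le DE \text{ and } \langle z,\theta\rangle>0 .$$

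It contains a large multiple of $\theta$. Its constraint vectors include each unit vector or its negative, so it has a vertex $\theta'$. This vertex solves $Z\theta'=\mathbf 1$ for a nonsingular integer matrix $Z$ whose rows have norm at most $DE$. Cramer's rule and Hadamard's inequality give $\|\theta'\|_\infty\le\rho(DE)^{\rho-1}$.

The function $\varphi(q)=\langle e_q,\theta'\rangle$ is a certificate, as one sees by taking $z=\sum_i(e_{x_i}-e_{y_i})$. Its range is at most $E\|\theta'\|_\infty$. Theorem 1 yields

$$H_w(D)\le\rho E^{\rho}D^{\rho+1}+D. \tag{4}$$

For the lower bound, choose $\rho$ of the numbers $g_q$ that are linearly independent over $\mathbb Q$. Put $b=\lceil\ln D\rceil$ and $t=\lfloor D/(8b\rho)\rfloor$. Let $X$ consist of the signed sums in which each chosen number occurs exactly $t$ times. Then $|X|=(t+1)^\rho$, and each element of $X-X$ has a corridor with exactly $\Lambda=2\rho t$ booths.

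Apply Lemmas 2 and 3. Every user has at most $4b\Lambda\le D$ candidates. Moreover $n\le1+\rho\ln D$, so

$$b^n=(b+1)^n(1+1/b)^{-n}\ge e^{-\rho-1}(t+1)^\rho .$$

One run makes at least $4\Lambda b^n$ handovers and leaves every booth without visitors. It can therefore be repeated any number of times on the same booths, each time with $n+1$ new users on new private beams. The fraction of stationary users then tends to zero. Hence

$$H_w(D)\ge\frac{4\Lambda b^n}{n+1}=\Omega\!\left(\frac{t^{\rho+1}}{\ln D}\right),$$

which is the claimed bound. ∎

Next we fix the number of candidates and let the penalty weight grow.

**Theorem 3.** *Fix $D\ge7$. There is $c_D>0$ such that, for CCBM and for time sharing, and for all large $K$,*

$$c_D\,\frac{K^{D-11}}{(\ln K)^{D-5}}\ \le\ H_w(D)\ \le\ D^2K^D\ln K+D .$$

*Proof.* For either discount, the ratio of the two products in (3) has the form $U/V$ with positive integers $V<U\le K^D$. Since $\ln(U/V)\ge(U-V)/U\ge K^{-D}$, the function $\varphi=K^D\ln w$ is a certificate. Its range is $K^D\ln K$, and Theorem 1 gives the upper bound.

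The ladder spends a constant fraction of each candidate set on private beams and parallel corridors, which loses a constant factor in this exponent. The lower bound needs a different construction, given in the Appendix. ∎

In these constructions, a user may overlook a better beam that it did not probe. We now remove that possibility. A handover is a *best response* if its target gives the mover a strictly higher payoff than every other available candidate.

**Theorem 4.** *Consider CCBM with $K$ large. Let $J$ be half the number of primes in $[0.95K,K)$, rounded down, and let $1\le L<J$. There is a network with $D\le32L$ and $M\le32L(J+2)K$ that admits a sequence of at least $\binom JL^{1/2}$ best responses. In particular, at most $K^3$ users can make $2^{\Omega(K/\ln K)}$ best responses.*

*Proof.* Let $p_1<\dots<p_{2J}$ be primes in the interval. Put

$$g=g_{p_{2J}},\qquad \Delta=g_{p_1}-g,\qquad \delta_j=g_{p_{2j-1}}-g_{p_{2j}}>0 .$$

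Since $1/(q+1)\le g_q\le1/q$, we have $\sum_j\delta_j\le\Delta\le g/19$.

Each $p_j+1$ is even and smaller than $2p_1$, so no $p_i$ divides it. Comparing $p_i$-adic valuations shows that the numbers $g_{p_j}=\ln((p_j+1)/p_j)$ are linearly independent over $\mathbb Q$. Hence the sums of $L$ distinct numbers $\delta_j$ form a set $X\subset[0,\Delta]$ of size $\binom JL$.

Build the ladder for $X$ with $b=2$. Then $n\le J+1$ and $2^n\ge3^{n/2}\ge|X|^{1/2}$. Each $\varepsilon_i\le\Delta$ is a signed sum of at most $2L$ distinct numbers $\delta_j$. Implement each term by a pair of consecutive booths. The even-numbered user enters first at the first booth, and the odd-numbered user enters first at the second. The sign of the term is set by the order of the two primes. Thus every route has at most $32L$ beams, and its booth incomes alternate in sign.

*Replacing users by vacancies.* Add $K-1$ stationary users to every private beam. Replace user $i$ by a team with one member on every beam of its route, except the beam where user $i$ would be. All members have the whole route as their candidate set. Whenever user $i$ would move from $a$ to $a'$, the member on $a'$ moves to $a$.

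An exchange at a $q$-booth now proceeds as follows. A member of the first team leaves at level $q$, and a member of the second leaves at level $q+1$. Then a member of the first team enters at level $q+1$, and a member of the second enters at level $q$. So each team has the same incomes as the user it replaced, with all arcs reversed.

Apply Lemma 1 to the union of each team's moves. This gives common signal strengths $r_a$ for its members under which every move is a handover. The *gain* of a move, meaning its increase in log-payoff, is then positive. The gains on a simple cycle sum to its income, which is at most $\Delta$. The route of team $n$ is a path, so there we may prescribe positive gains with sum at most $\Delta$.

*Locating the payoffs.* Fix a team, and let $u_0$ be its log-payoff at home. Every arc lies on a simple cycle or path that starts at home and crosses at most three corridors. Along it, the log-payoff equals $u_0$ plus the gains so far minus the incomes so far. Completed pairs contribute at most $\Delta$ per corridor in absolute value.

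Consequently, log-payoffs just before and after moves outside pairs lie within $4\Delta$ of $u_0$. For moves between the two booths of a pair, they lie within $5\Delta$ of a number $u_1$. Here $u_1=u_0-g$ if the team meets the positive income of each pair first, and $u_1=u_0+g$ otherwise.

Let $u_*=\min(u_0,u_1)$. Every move ends at log-payoff at least $u_*-5\Delta$. A $q$-booth $a$ is entered and left by one move of each kind, and $\ln(w(q)r_a)$ is the lower of the two log-payoffs involved. Hence $\ln(w(q)r_a)\le u_*+5\Delta$.

*Checking the other candidates.* Only one booth is in use at a time, and it is the source or the target of the current move. Every other private beam of the mover is full. Every other $q$-booth $a$ holds members of both its teams, so joining it would give log-payoff

$$\ln(w(q)r_a)-g_{q-1}\ <\ u_*+5\Delta-g\ <\ u_*-5\Delta .$$

Every move is therefore a best response. There are at most $32L(n+1)$ beams, each with at most $K$ users. The last claim follows by taking $L=\lfloor J/2\rfloor$, since $J=\Theta(K/\ln K)$ by the prime number theorem. ∎

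In summary, the upper bounds replace the discount by a function of small range that preserves its strict comparisons. The lower bounds show that many distinct products of discount values yield many handovers. Neither direction needs estimates for linear forms in logarithms.

## VII. Performance Comparison

### A. Choice of discount

Table II compares the guarantees. A geometric discount $w(q)=\gamma^{K-q}$, with $0<\gamma<1$, has $\rho=1$ and $E=K-1$. By (4), it allows at most $KD^2$ handovers per user for all $K$ and $D$.

**Table II. Worst-Case Handovers per User.**

| Discount | Rank | $K$ fixed, $D\to\infty$ | $D$ fixed, $K\to\infty$ |
|---|---|---|---|
| CCBM | $\pi(K)$ | $D^{\pi(K)+1-o(1)}$ | $K^{D-O(1)}$ |
| Time sharing | $\pi(K)$ | $D^{\pi(K)+1-o(1)}$ | $K^{D-O(1)}$ |
| Geometric | $1$ | $D^{2-o(1)}$ | $O(K)$ |

The simulations in [1] select $K=9$. The exponent of $D$ is $5$ for $7\le K\le10$ and becomes $6$ at $K=11$.

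### B. Scope of the worst case

The lower bounds use finely tuned signal strengths and a chosen sequence of probes or movers. They limit what can be guaranteed, and they do not predict typical behavior in a small deployment.

Hysteresis removes the effect. Suppose a CCBM handover must improve the payoff by a factor $1+h$. In the proof of Theorem 1, take $\varphi=\ln w$. A cycle of length $\ell$ then contributes at least $\ell\ln(1+h)$, while all cycles together contribute at most $MD\ln K$. This leaves at most $D\ln K/\ln(1+h)+D$ handovers per user.

## VIII. Conclusions

We determined the worst-case exponent of handovers in the number of candidate beams for every load discount. For the linear penalty of CCBM, it is one plus the number of primes up to the penalty weight. We also determined the exponent in the penalty weight within an additive constant, and showed that best responses do not guarantee polynomial convergence. Our results do not settle that additive constant, the expected number of handovers under random probing, or the case of full probing in a fixed cyclic order.

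## Appendix

Here we prove the lower bound of Theorem 3. Implied constants depend only on $D$. Put

$$\ell=D-5,\qquad Q=\lfloor K/(8\ell)\rfloor,\qquad G=K+1-Q .$$

We schedule *trips* through $\ell$ shared beams, called *stations*, together with auxiliary *visits* to single stations. Trips and visits start and end on private beams. They are anonymous until Step 5, which assigns them to $O(K^7)$ users. A *group* consists of $G$ users.

**Step 1: A few nearly balanced trip types.** A *type* is a pair $(x,y)$ of vectors in $\{1,\dots,Q\}^\ell$ with $\prod_iw(x_i)>\prod_iw(y_i)$. A trip of this type enters its $i$th station at level $x_i$ and leaves it at level $y_i$, so its total income is positive. Its *imbalance* is the array

$$v(i,q)=\mathbf 1[x_i=q]-\mathbf 1[y_i=q].$$

Let $S$ be the number of distinct products $\prod_iw(x_i)$. Both $[1,Q]$ and $[G,K]$ contain $\Omega(K/\ln K)$ primes, so $S=\Omega((K/\ln K)^\ell)$ for both discounts.

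Choose one vector for each product and sort these vectors by product. Consecutive vectors give $S-1$ types whose imbalances telescope. Their average therefore has all entries at most $1/(S-1)$ in absolute value. By Carathéodory's theorem, there are $s\le\ell Q+1$ types, with imbalances $v_j$ and weights $\lambda_j>0$, such that

$$\sum_j\lambda_j=1,\qquad\Bigl\|\sum_j\lambda_jv_j\Bigr\|_\infty\le\frac1{S-1}. \tag{5}$$

Put $n=2s+2\ell(2Q+3s)$ and $T=\lfloor(S-1)/n\rfloor$. For large $K$ we have $n\le S-1$. Give type $j$ exactly $\lceil n\lambda_j\rceil$ *lanes*. The total number $P$ of lanes satisfies $n\le P\le n+s=O(K)$.

The schedule has $T$ rounds. In round $t$, exactly $\lfloor n\lambda_jt\rfloor-\lfloor n\lambda_j(t-1)\rfloor$ lanes of type $j$ each launch a group on trips of that type. At most $s$ lanes are idle in any round. By (5),

$$\Bigl\|\sum_j\lfloor n\lambda_jt\rfloor v_j\Bigr\|_\infty\le s+1\qquad(t\le T). \tag{6}$$

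**Step 2: Matching exits to entries.** Fix a position $i\le\ell$, called a *layer*. Form a digraph on $\{1,\dots,Q\}$ with an arc $x_i(\tau)\to y_i(\tau)$ for each lane $\tau$. By (5), the sum over vertices of $|\text{outdegree}-\text{indegree}|$ is at most $Q+2s$. By Euler's theorem, the arcs split into at most $Q+(Q+2s)/2\le2Q+s$ trails. Concatenating the trails gives a permutation $\sigma_i$ of the lanes, consisting of a single $P$-cycle, such that

$$y_i(\tau)=x_i(\sigma_i\tau)$$

for all but at most $2Q+s$ lanes.

Layer $i$ has one station $(i,\tau)$ for each lane $\tau$. A group launched on lane $\tau$ in round $t$ enters station $(i,\sigma_i^{-u}\tau)$ in round $u=t+i-1$ and leaves it in round $u+1$. Its stations thus depend only on $\tau$ and on $t\bmod P$.

In round $u$, station $(i,\tau)$ is due to release a group of lane $\sigma_i^{u-1}\tau$ and to admit a group of lane $\sigma_i^u\tau$. Call it *regular* in this round if both groups exist and the exit level of the first equals the entry level of the second. For $\ell<u\le T$, at most $\ell(2Q+3s)$ stations are irregular.

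**Step 3: Executing a round.** Between operations, a station holds one group and some *fillers*. With $f$ fillers its level is $Q-f$. We *tune* it to any level in $\{1,\dots,Q\}$ by adding or removing fillers in last-in, first-out order. A filler leaves at the level at which it entered, so its income is zero.

To *replace* a group at level $q$, tune the station to $q$. Then, $G$ times, let an old member leave and a new member enter. All these exits and entries have level $q$.

At a regular station, the incoming trip group replaces the outgoing one. Irregular stations use auxiliary groups of *openers* and *closers*. Initially every station holds closers.

- When an irregular station releases a trip group at level $y$, openers replace that group. Closers then replace the openers at level $Q$.
- When an irregular station admits a trip group at level $x$, that group replaces the closers.

An opener therefore enters at some level $y$ and leaves at $Q$. A closer enters at $Q$ and leaves at some level $x$.

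We must order these operations so that leaving one layer and entering the next is a single move. Say that one trip group is *behind* another if it enters a regular station that the other leaves. This divides the moving groups into chains. Process the chains in decreasing order of the layer entered by their front group, counting a return to private beams as layer $\ell+1$. If the front group enters a station, any trip group due to leave that station belongs to an earlier chain. So that station now holds closers.

To process a chain, tune its stations and repeat the following $G$ times:

1. A closer leaves the station ahead of the chain, if there is such a station.
2. One member of each group moves, from front to back.
3. An opener enters the station left by the last group, if there is such a station.

Finally, replace these openers by closers. Every move has the prescribed levels, and no load exceeds $G+Q-1=K$.

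At most $2Q$ filler visits begin at a station in one round. At any moment, at most $\ell PK=O(K^2)$ trips and visits are in progress.

**Step 4: Cancelling the auxiliary incomes.** Consider only visits that both begin and end during the schedule, and fix a level $q$. At a given moment, let $\alpha$ count the opener visits with entry level $q$ that have ended. Let $\beta$ count the closer visits with exit level $q$ that have begun.

Up to $O(K^2)$, these are the numbers of trip exits and trip entries, respectively, at level $q$ at irregular stations. Regular stations contribute equally to exits and entries, up to $O(1)$. By (6), the total numbers of trip exits and entries at level $q$ differ by at most $G\ell(s+1)+O(GP)=O(K^2)$. The second term accounts for unfinished trips. Hence there is an integer $W=O(K^2)$ with $|\alpha-\beta|\le W$ at all times.

Pair the $k$th of these opener visits to end with the $(k+W)$th of these closer visits to begin, whenever both exist. The opener visit ends before its partner begins, and their incomes sum to zero. For each $q$, at most $3W$ visits remain unpaired, and at most $2W$ pairs are between their two visits at any moment.

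A *job* is such a pair or a single filler visit. Every job has total income zero. For $\ell+1<u\le T$, the number of jobs beginning in round $u$ is at most

$$2\ell PQ+G\ell(2Q+3s)\le G(P-s),$$

because $2\ell Q\le G/2$ and $P\ge n$. At least $G(P-s)$ trips end in round $u-1$. Attach each of these jobs to a different such trip.

An *itinerary* is a completed trip followed by its job, if it has one. Only $O(K^3)$ trips and visits belong to no itinerary. They are the initial, unfinished and unpaired ones, and those of jobs beginning in the first $\ell+1$ rounds.

**Step 5: Assigning users.** Take three disjoint copies of all stations, and perform each move in the three copies consecutively. For each itinerary and each $c\in\mathbb Z_3$, combine its trip in copy $c$, its first visit in copy $c+1$ and its second visit in copy $c+2$. No resulting itinerary repeats a station.

Place a private beam before the trip and before each visit, and return to the first private beam at the end. The itinerary becomes a simple cycle on at most $\ell+2+3=D$ beams, with positive total income.

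The *signature* of an itinerary lists its stations and their entry and exit levels. A trip is determined by its copy, its lane and its launch time modulo $P$, which gives $O(K^2)$ choices. A job is determined by at most two stations and one level, which gives $O(K^3)$ choices. So there are $O(K^5)$ signatures.

At any moment, $O(K^2)$ itineraries with a given signature are in progress. Indeed, each was launched in the last $\ell+2$ rounds, or is in a visit, or is one of at most $2W$ waiting between two visits. Thus $O(K^2)$ users per signature suffice, with each new itinerary given to an idle user of that signature. The move graph of such a user is a single cycle of positive weight. Give each remaining trip or visit its own user, whose move graph is a path.

By Lemma 1, all moves are handovers for suitable signal strengths. There are $O(K^7)$ users and at least $G(P-s)T=\Omega(KS)$ handovers. Therefore

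$$H_w(D)=\Omega\!\left(\frac{S}{K^6}\right)=\Omega\!\left(\frac{K^{D-11}}{(\ln K)^{D-5}}\right).\qquad ∎$$
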